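\documentclass[11pt]{article}
\usepackage{times}
\usepackage[left=1.25in, top=1in, bottom=1in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\oP}{o_{\PP}(1)}
\DeclareMathOperator{\inte}{int}

\title{A Short Proof of the Limiting Diffusion of SGD\\ on a Manifold of Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

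\begin{document}
\maketitle

\begin{abstract}
Near a manifold of local minimizers, $\Theta(\eta^{-2})$ steps of Stochastic Gradient Descent (SGD) with learning rate $\eta\to0$ converge to an explicit diffusion on the manifold. This is the main theorem of \citet{li2022}. Their proof rests on Katzenberger's theorem for semimartingales with a large drift, and on Falconer's theorem on the smoothness of the limit map of gradient flow. We give a short proof that uses neither, and needs only textbook calculus and martingale theory. The limit map is replaced by gradient flow run for a \emph{fixed finite time}, followed by a projection. One Taylor expansion of this map shows that SGD is the Euler scheme of the limiting equation up to a vanishing error, and one linear ODE gives the formula for the drift. The proof covers $\cC^3$ losses, noncompact manifolds, arbitrary noise covariance, any initialization in the attracting neighborhood, and convergence of whole paths.
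\end{abstract}

\section{Introduction}\label{sec:intro}
Gradient noise keeps the parameters of an overparametrized model moving after the training loss has converged, and this motion is one source of the implicit bias of SGD. Following \citet{li2022}, consider the iteration
\begin{align}\label{eq:sgd}
x_\eta(k+1)=x_\eta(k)-\eta\big(\nabla L(x_\eta(k))+\sqrt{\Xi}\,\sigma_{\xi_k}(x_\eta(k))\big),\qquad x_\eta(0)=x_0 .
\end{align}
Here $L:\RR^D\to\RR$ is the loss, and the $\xi_k$ are independent and uniform on $\{1,\dots,\Xi\}$. The noise function $\sigma=[\sigma_1,\dots,\sigma_\Xi]:\RR^D\to\RR^{D\times\Xi}$ is continuous and its columns sum to zero. The noise therefore has mean zero and covariance $\Sigma=\sigma\sigma^\top$.

Theorem 4.6 of \citet{li2022} states that $x_\eta(\lfloor T/\eta^2\rfloor)$ converges in distribution to the value at time $T$ of a diffusion on the manifold $\Gamma$ of local minimizers. The present paper proves this from first principles.

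\subsection{Intuitive explanation of the difficulty}
Over $\eta^{-2}$ steps the iterates stay at distance about $\sqrt\eta$ from $\Gamma$. The gradient steps then have total length about $\eta^{-1/2}$, so one cannot pass to the limit in \eqref{eq:sgd} term by term. The remedy of \citet{katzenberger1991} is to follow $\Phi(x_\eta(k))$, where $\Phi(x)$ is the limit of the gradient flow $\phi_t(x)$. Since $\partial\Phi\,\nabla L=0$, the large term disappears.

The price is that $\Phi$ is defined by an infinite-time limit. One needs a separate theorem \citep{falconer1983} to differentiate it twice, and then a separate calculation to find the derivatives.

\subsection{Our Approach: Running the Flow for a Finite Time}
Exact cancellation is more than is needed. Suppose a map $\Psi$ fixes $\Gamma$ and satisfies
\[
|\partial\Psi\,\nabla L|\le\epsilon|\nabla L|^2\qquad\text{near }\Gamma .
\]
As $|\nabla L|^2$ is of order $\eta$, the gradient steps change $\Psi(x_\eta(k))$ by only $\eta^{-2}\cdot\eta\cdot\epsilon\eta=\epsilon$ in total. We may send $\eta\to0$ first and $\epsilon\to0$ afterwards, so no bound on the derivatives of $\Psi$ has to be uniform in $\epsilon$.

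Such a map is easy to find. A $\cC^2$ map $\pi$ that projects orthogonally onto $\Gamma$ to first order satisfies the inequality with some constant in place of $\epsilon$. Passing to $\Psi=\pi\circ\phi_t$ makes the constant exponentially small in $t$. This $\Psi$ is $\cC^2$ because $t$ is finite, and its derivatives on $\Gamma$ are given by ODEs with constant coefficients.

The \textbf{main contributions} are the following.
\begin{enumerate}
\item In Section~\ref{sec:geometry}, we construct $\Psi$. This replaces both Falconer's theorem and the computation of $\partial^2\Phi$ in Appendix C.1 of \citet{li2022}.
\item In Sections~\ref{sec:euler} and \ref{sec:main}, we reduce SGD to an Euler scheme and deduce the theorem. This replaces Katzenberger's theorem, the verification of its conditions, and the coupling argument in Appendix B.4 of \citet{li2022}.
\item In Section~\ref{sec:examples}, we show that $\Phi$ need not be $\cC^2$ when $L$ is $\cC^3$. Expanding $\Phi$ itself is thus not an available shortcut at the stated smoothness. We also show that uniqueness for the limiting equation, which the original proof uses, cannot be left out.
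\end{enumerate}
The whole proof of the theorem is in Appendices~\ref{app:geometry} and \ref{app:probability}.

\section{Related Works}

\paragraph{Processes Forced onto a Manifold}
The rigorous theory is due to \citet{katzenberger1991} and \citet{funaki1993}. Katzenberger treats general semimartingale noise and non-gradient drifts, which we do not. We keep his plan of confining the process with a Lyapunov function and then following a slow function of it. \citet{adeosun2026} give a short martingale-problem argument for an abstract version. They assume tightness and an exactly invariant map compatible with the domain of the generator, and the unprojected process converges only in measure. \citet{parsons2017} express $\partial^2\Phi$ through a Lyapunov equation and an integral of matrix exponentials. Our computation of the drift is a finite-time version of theirs.

\paragraph{Slow Dynamics of Stochastic Optimizers}
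The drift along $\Gamma$ under label noise was studied by \citet{blanc2020} and \citet{damian2021}. Katzenberger's framework has since been applied or adapted to momentum \citep{wang2023}, general noise injection \citep{shalova2024} and Adam \citep{zhang2026}. A second route, through moment estimates over blocks of steps, is taken by \citet{gu2023} and \citet{li2025}. It yields error rates, which we do not obtain, but it assumes more smoothness and still works with the limit map.

\paragraph{Perturbed Test Functions}
Correcting a test function so that a fast term nearly cancels is a classical idea \citep{kurtz1973,papanicolaou1977,kushner1984}. Our map $\pi\circ\phi_t=\pi-\int_0^t(\partial\pi\,\nabla L)\circ\phi_s\,\diff s$ is a truncated corrector in that sense. The initial phase is handled by the usual ODE method of stochastic approximation, and the limit of the Euler scheme is taken in the manner of \citet{stroock1979}.

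\section{Notation and Preliminaries}\label{sec:prelim}
Let $\phi_t$ be the flow of $\dot x=-\nabla L(x)$, and let $\Phi(x)=\lim_{t\to\infty}\phi_t(x)$ when the limit exists. For a map $F$ we write $\partial F$ for the Jacobian and $\partial^2F[A]=\sum_{i,j}A_{ij}\,\partial_{ij}F$. Note that $\partial^2F[A]=\partial^2F[A^\top]$. A quantity that tends to zero in probability as $\eta\to0$ is written $\oP$.

\subsection{Manifold of local minimizers}
The assumptions are those of \citet{li2022}.

\begin{assumption}\label{as:manifold}
$L$ is $\cC^3$, and $\Gamma$ is a $\cC^2$ submanifold of $\RR^D$ of dimension $D-M$. Every $y\in\Gamma$ is a local minimizer of $L$ at which $\nabla^2L$ has rank $M$.
\end{assumption}

\begin{assumption}\label{as:basin}
$U\supset\Gamma$ is open, and $\Phi(x)$ exists and lies in $\Gamma$ for every $x\in U$.
\end{assumption}

Critical points are fixed by the flow, so $\Gamma=\{x\in U:\nabla L(x)=0\}$. In particular, $\Gamma$ meets each compact subset of $U$ in a compact set.

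At $y\in\Gamma$, put $H=\nabla^2L(y)\succeq0$ and $Q=\partial^2(\nabla L)(y)$, and let $P$ be the orthogonal projection onto the tangent space. Differentiating $\nabla L=0$ along $\Gamma$ and counting dimensions shows that the tangent space is $\ker H$. Hence $PH=0$ and $e^{-tH}\to P$.\footnote{\citet{li2022} write $\partial\Phi(y)$ for $P$. The two agree: differentiating $\Phi=\Phi\circ\phi_t$ at $y$ gives $\partial\Phi=\partial\Phi\,e^{-tH}\to\partial\Phi\,P$, and $\partial\Phi\,P=P$ because $\Phi$ fixes $\Gamma$.} Let $H^\dagger$ be the pseudo-inverse, and set
\[
\Sigma_\parallel=P\Sigma P,\qquad \Sigma_{\perp,\parallel}=(I-P)\Sigma P,\qquad \Sigma_\perp=(I-P)\Sigma(I-P).
\]
The Lyapunov equation $HA+AH=\Sigma_\perp$ has exactly one solution supported on the normal space, namely $\cL_H^{-1}(\Sigma_\perp)=\int_0^\infty e^{-sH}\Sigma_\perp e^{-sH}\diff s$. The limiting drift is
\begin{align}\label{eq:b}
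b=-\tfrac12H^\dagger Q[\Sigma_\parallel]-\tfrac12P\Big(2\,Q[H^\dagger\Sigma_{\perp,\parallel}]+Q[\cL_H^{-1}(\Sigma_\perp)]\Big).
\end{align}
All these objects are continuous on $\Gamma$, because $H$ has constant rank.

\subsection{Standard tools}
From calculus we use the inverse function theorem, Gronwall's inequality, and the fact that the time-$t$ map of a $\cC^2$ vector field is $\cC^2$ on its open domain. From probability we use Doob's inequalities, the theorems of Prohorov and portmanteau, and the following three facts; see, e.g., \citet{ethier1986} and \citet{karatzas1991}.
\begin{itemize}
\item \emph{Burkholder's inequality.} A martingale with increments bounded by $a$ satisfies $\EE|S_n-S_m|^4\le Ca^4(n-m)^2$.
\item \emph{Kolmogorov's criterion.} A family of continuous processes on $[0,T]$ with $S(0)=0$ and $\EE|S(t)-S(s)|^4\le C|t-s|^2$ is tight.
\item \emph{Martingale representation.} A continuous martingale started at $0$ with quadratic covariation $\int_0^tA_s\,\diff s$ equals $\int_0^tA_s^{1/2}\diff W(s)$, for a Brownian motion $W$ on an extension of the probability space.
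\end{itemize}

\section{Limiting Diffusion of SGD}\label{sec:limit}
Section~\ref{sec:geometry} constructs $\Psi$, Section~\ref{sec:euler} applies it to SGD, and Section~\ref{sec:main} gives the theorem. Throughout, Assumptions~\ref{as:manifold} and \ref{as:basin} hold, $x_0\in U$ and $y_0=\Phi(x_0)$. We fix $T>0$ and a compact $K\subset U$ with $y_0\in\inte K$. Constants $C$ may depend on these data, but never on $\eta$ or $\epsilon$.

\subsection{An Almost Invariant Projection}\label{sec:geometry}
The two lemmas here are deterministic and are proved in Appendix~\ref{app:geometry}. The first says that a small gradient is essentially $H$ times a normal vector.

\begin{lemma}\label{lem:tube}
There are $r,\lambda>0$ and a compact set $\Gamma'$ with $K\cap\Gamma\subset\Gamma'\subset\Gamma$ such that the following holds. The nonzero eigenvalues of $H$ on $\Gamma'$ are at least $2\lambda$. Every point of
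\[
K_r=\{x\in K:|\nabla L(x)|\le r\}
\]
can be written as $x=y+u$, with $y\in\Gamma'$ and $u$ normal to $\Gamma$ at $y$, so that $g=\nabla L(x)$ satisfies
\[
|g|\ge\lambda|u|\qquad\text{and}\qquad g^\top\nabla^2L(x)\,g\ge\lambda|g|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:psi}
For each $\epsilon>0$ there is a compactly supported $\cC^2$ map $\Psi:\RR^D\to\RR^D$ such that
\begin{enumerate}
\item[(a)] on $K\cap\Gamma$ we have $\Psi=\mathrm{id}$, $\partial\Psi=P$ and $\big|\frac12\partial^2\Psi[\Sigma]-b\big|\le\epsilon$;
\item[(b)] $|\partial\Psi\,\nabla L|\le\epsilon|\nabla L|^2$ at all points of $K$ where $|\nabla L|$ is sufficiently small.
\end{enumerate}
\end{lemma}

\subsection{SGD as an Euler Scheme}\label{sec:euler}
The remaining statements of Section~\ref{sec:limit} are proved in Appendix~\ref{app:probability}. SGD first follows gradient flow to $y_0$. We allow $k_\eta=\lfloor\eta^{-1}\sqrt{\ln(1/\eta)}\rfloor$ steps for this, so that $\eta k_\eta\to\infty$ and $\eta^2k_\eta\to0$.

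\begin{lemma}\label{lem:burn}
$\max_{k\le k_\eta}|x_\eta(k)-\phi_{k\eta}(x_0)|=\oP$. In particular, $x_\eta(k_\eta)=y_0+\oP$.
\end{lemma}

Now reset the clock by setting $z_k=x_\eta(k_\eta+k)$. On the event $z_0\notin K_r$ we restart the recursion from $z_0=y_0$ instead. This event has vanishing probability, so no limit in distribution is affected. Write
\[
z_{k+1}=z_k-\eta(g_k+\zeta_k),\qquad g_k=\nabla L(z_k),\qquad \EE_k\zeta_k=0,\qquad\EE_k\zeta_k\zeta_k^\top=\Sigma(z_k),
\]
where $\EE_k$ conditions on the history up to $z_k$. Let
\[
N=\lceil T/\eta^2\rceil,\qquad \tau=N\wedge\min\{k:z_k\notin K_r\}.
\]
For $k<\tau$ we have $|g_k|+|\zeta_k|\le C$, so each step has length $O(\eta)$.

\begin{lemma}\label{lem:confine}
$\EE\big[\eta\sum_{k<\tau}|g_k|^2\big]\le C$ and $\max_{k\le\tau}|g_k|=\oP$.
\end{lemma}

Extend $P$ and $b$ from $K\cap\Gamma$ to bounded continuous functions on $\RR^D$. Expanding $\Psi(z_k)$ gives the central estimate, in which the gradient term no longer appears.

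\begin{lemma}\label{lem:euler}
Let $S_n=-\eta\sum_{k<n\wedge\tau}P(z_k)\zeta_k$. Then
\[
\max_{n\le\tau}\Big|z_n-y_0-S_n-\eta^2\sum_{k<n}b(z_k)\Big|=\oP .
\]
\end{lemma}

\subsection{Main Result}\label{sec:main}
By Lemma~\ref{lem:euler}, SGD is asymptotically an Euler scheme for
\begin{align}\label{eq:sde}
\diff Y=\Sigma_\parallel^{1/2}(Y)\,\diff W+b(Y)\,\diff t,\qquad Y(0)=\Phi(x_0),
\end{align}
with $b$ given by \eqref{eq:b}. This is the limiting equation of \citet{li2022}. Solutions are understood in the weak sense. The coefficients may be extended from $\Gamma$ to $U$ in any way, since the proof does not use these values. For a continuous path $X$, let $\theta_K(X)=T\wedge\inf\{t:X(t)\notin\inte K\}$.

Let $Z_\eta$ be the piecewise linear path with $Z_\eta(k\eta^2)=z_k$, and let $X_\eta(t)=Z_\eta(t\wedge\eta^2\tau)$.

\begin{lemma}\label{lem:limit}
Every sequence $\eta\to0$ has a subsequence along which $X_\eta$ converges in distribution in $\cC([0,T],\RR^D)$. The limit $X$ takes values in $\Gamma$ and solves \eqref{eq:sde} up to time $\theta_K(X)$.
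\end{lemma}

\begin{definition}\label{def:unique}
A solution $Y$ of \eqref{eq:sde} is \emph{unique} if, for all $T$ and $K$ as above and every $X$ that solves \eqref{eq:sde} up to $\theta_K(X)$, the stopped processes $X(\cdot\wedge\theta_K(X))$ and $Y(\cdot\wedge\theta_K(Y))$ have the same law.
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:manifold} and \ref{as:basin} hold, and let $x_0\in U$. Suppose \eqref{eq:sde} has a unique global solution $Y$, which almost surely never leaves $U$. Then for every $T>0$, $x_\eta(\lfloor T/\eta^2\rfloor)$ converges in distribution to $Y(T)$ as $\eta\to0$. Moreover, the paths
\[
Y_\eta(t)=x_\eta(\lfloor t/\eta^2\rfloor)-\phi_{\eta\lfloor t/\eta^2\rfloor}(x_0)+\Phi(x_0)
\]
converge in distribution to $Y$ in the uniform metric on $[0,T]$.
\end{theorem}

The deterministic correction in $Y_\eta$ only removes the initial descent. It vanishes if $x_0\in\Gamma$, and it always tends to zero uniformly on $[\delta,T]$ for $\delta>0$.

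\begin{remark}[Comparison with the original statement]\label{rem:compare}
Theorem~\ref{thm:main} is Theorem 4.6 of \citet{li2022} together with its path version, with two points made explicit.

First, the initial value is $\Phi(x_0)$, as in their Theorem B.9. Their Theorem 4.6 prints $x_0$, which is correct when $x_0\in\Gamma$.

Second, their statement does not mention uniqueness, but their proof uses it in the form of Definition~\ref{def:unique}. They obtain it by taking $\sigma$, $\partial\Phi$ and $\partial^2\Phi$ to be locally Lipschitz (proof of their Theorem B.9). We assume only this consequence, and Example~\ref{ex:unique} shows that the statement is false without it. For solutions on $\Gamma$, uniqueness is automatic when $\sigma$ and $\nabla^3L$ are locally Lipschitz. Indeed, $b$ and $P\sigma$ are then locally Lipschitz on $\Gamma$, and replacing $\Sigma_\parallel^{1/2}$ by $P\sigma$ does not change the laws of solutions. Lemma~\ref{lem:limit} needs neither uniqueness nor a global solution.
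\end{remark}

\section{Examples}\label{sec:examples}
The following two examples concern the hypotheses and play no part in the proof. In both, $x=(p,q)\in\RR^2$, $\Gamma=\{q=0\}$, and Assumptions~\ref{as:manifold} and \ref{as:basin} hold with $U$ a strip around $\Gamma$. They are verified in Appendix~\ref{app:examples}.

\begin{example}[Uniqueness is needed]\label{ex:unique}
Let $L=\frac12q^2\exp(-(p^2+q^2)^{3/4})$, $\Xi=2$, $\sigma_1=-\sigma_2=(0,1/\sqrt2)$ and $x_0=0$. Then $Y(t)=0$ and $Y(t)=((3t/16)^2,0)$ are both global solutions of \eqref{eq:sde} on $\Gamma$. SGD cannot converge to both.
\end{example}

\begin{example}[The limit map need not be $\cC^2$]\label{ex:phi}
Let $\chi$ be smooth and compactly supported, with $\chi(s)=s^3$ near $0$. Let $w$ be smooth on $(0,\infty)$, with $w(q)=1/\ln(1/q)$ for $q\le\frac12$. Put $L=\frac12q^2+\chi(p/q)\,q^3w(q)$ for $q>0$, and $L=\frac12q^2$ for $q\le0$. Then $\Phi$ is not $\cC^2$ on any neighborhood of the origin. Theorem~\ref{thm:main} still applies: for $\Sigma=I$ the limit is Brownian motion on $\Gamma$.
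\end{example}

So the smoothness of $\Phi$ asserted in Assumption 3.2 of \citet{li2022} requires more than a $\cC^3$ loss, although the limit theorem does not.

\section{Conclusion and Future Work}
The limiting diffusion of SGD follows from a Lyapunov estimate for $|\nabla L|^2$ and a Taylor expansion of a finite-time flow. Letting the flow time grow as $\eta\to0$ may give rates of convergence for smoother losses. It would also be interesting to see whether the same device shortens the analyses of momentum and Adam.

\appendix

\section{Proof of results in Section~\ref{sec:geometry}}\label{app:geometry}

\begin{proof}[Proof of Lemma~\ref{lem:tube}]
Let $\Gamma'$ be the intersection of $\Gamma$ with a compact neighborhood of $K$ in $U$. By constant rank, the nonzero eigenvalues of $H$ on $\Gamma'$ have a lower bound $2\lambda>0$. By compactness, $\sup_{x\in K_r}\mathrm{dist}(x,K\cap\Gamma)\to0$ as $r\to0$. So for small $r$, each $x\in K_r$ has a nearest point $y$ in $\Gamma$, this point lies in $\Gamma'$, and $u=x-y$ is normal and uniformly small.

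Now $g=Hu+O(|u|^2)$ and $|Hu|\ge2\lambda|u|$. For small $r$ this gives $|g|\ge\lambda|u|$, and then
\[
g^\top\nabla^2L(x)\,g=(Hu)^\top H(Hu)+O(|u|^3)\ge2\lambda|g|^2-C|g|^3\ge\lambda|g|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
\textbf{Step 1: a projection.} We construct a $\cC^2$ map $\pi:\RR^D\to\RR^D$ with
\begin{align}\label{eq:pi}
\pi(y)=y,\qquad\partial\pi(y)=P(y)\qquad\text{for all }y\in\Gamma\text{ near }\Gamma' .
\end{align}
(The nearest-point map would do if $\Gamma$ were $\cC^3$.) Near a point of $\Gamma$, a submanifold chart gives a $\cC^2$ retraction $\rho$ onto $\Gamma$. The $\cC^2$ map $F=\rho+\nabla L$ fixes the points of $\Gamma$, and there $\partial F=\partial\rho+H$. The first summand has tangent values and is the identity on $\ker H$. The second has normal values. Hence $\partial F$ is invertible and $P\,\partial F=\partial\rho$, so $\rho\circ F^{-1}$ satisfies \eqref{eq:pi} locally. Glue finitely many such maps $\pi_i$ by $\pi=\sum_i\chi_i\pi_i$, using smooth cutoffs with $\sum_i\chi_i=1$ near $\Gamma'$. Since $\sum_i\nabla\chi_i=0$ there, \eqref{eq:pi} is preserved.

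Put $\Psi_t=\pi\circ\phi_t$. This map is $\cC^2$ on an open set containing $\Gamma$. At $y\in\Gamma'$ we have $\phi_t(y)=y$ and $\partial\phi_t(y)=e^{-tH}$. Thus $\Psi_t(y)=y$ and $\partial\Psi_t(y)=Pe^{-tH}=P$.

\textbf{Step 2: the drift.} Let $\gamma$ be a $\cC^2$ curve in $\Gamma$ that passes through $y\in\Gamma'$ with velocity $v$. Differentiating $\nabla L(\gamma)=0$ and $\pi(\gamma)=\gamma$ twice gives
\[
Q[vv^\top]=-H\gamma'',\qquad \partial^2\pi[vv^\top]=(I-P)\gamma''=H^\dagger H\gamma'' .
\]
As $\Sigma_\parallel$ is a sum of such matrices $vv^\top$,
\begin{align}\label{eq:tangent}
PQ[\Sigma_\parallel]=0,\qquad\partial^2\pi[\Sigma_\parallel]=-H^\dagger Q[\Sigma_\parallel].
\end{align}
Write $\Sigma_t=e^{-tH}\Sigma e^{-tH}$. Differentiating the flow equation twice at $y$ shows that $a_t=\partial^2\phi_t(y)[\Sigma]$ solves $\dot a_t=-Ha_t-Q[\Sigma_t]$ with $a_0=0$. By the chain rule, $PH=0$ and \eqref{eq:tangent},
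\[
\partial^2\Psi_t[\Sigma]=\partial^2\pi[\Sigma_t]+Pa_t=\partial^2\pi[\Sigma_t]-PQ\Big[\int_0^t(\Sigma_s-\Sigma_\parallel)\,\diff s\Big].
\]
The integrand is
\[
\Sigma_s-\Sigma_\parallel=e^{-sH}\Sigma_{\perp,\parallel}+(e^{-sH}\Sigma_{\perp,\parallel})^\top+e^{-sH}\Sigma_\perp e^{-sH}=O(e^{-2\lambda s}).
\]
Its integral over $[0,\infty)$ is $H^\dagger\Sigma_{\perp,\parallel}+(H^\dagger\Sigma_{\perp,\parallel})^\top+\cL_H^{-1}(\Sigma_\perp)$. Comparing with \eqref{eq:b} and using \eqref{eq:tangent}, we get $\partial^2\Psi_t[\Sigma]\to2b$ as $t\to\infty$, uniformly on $\Gamma'$.

\textbf{Step 3: almost invariance.} Let $h=\partial\pi\,\nabla L$. For $y\in\Gamma'$ and $|w|\le1$, the identity $PH=0$ gives
\[
|h(y+w)|=\big|\big(P+O(|w|)\big)\big(Hw+O(|w|^2)\big)\big|\le C|w|^2 .
\]
A flow preserves its own vector field, that is, $\partial\phi_t\,\nabla L=\nabla L\circ\phi_t$. Hence $\partial\Psi_t\,\nabla L=h\circ\phi_t$. Fix $t$, and write $x\in K_r$ as $y+u$ by Lemma~\ref{lem:tube}. If $|\nabla L(x)|$ is small enough, depending on $t$, then so is $|u|$, and
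\[
|\phi_t(x)-y|\le|e^{-tH}u|+C_t|u|^2\le2e^{-2\lambda t}|u| .
\]
For such $x$ it follows that $|\partial\Psi_t\,\nabla L(x)|\le Ce^{-4\lambda t}|\nabla L(x)|^2$, with $C$ independent of $t$.

To finish, take $t$ large, and let $\Psi$ be $\Psi_t$ times a smooth cutoff that equals $1$ near $\Gamma'$ and has compact support in the domain of $\Psi_t$.
\end{proof}

\section{Proof of results in Sections~\ref{sec:euler} and \ref{sec:main}}\label{app:probability}

\subsection{Reduction to the Euler Scheme}

\begin{proof}[Proof of Lemma~\ref{lem:burn}]
Let $e_k=x_\eta(k)-\phi_{k\eta}(x_0)$ and $\nu=k_\eta\wedge\min\{k:|e_k|>1\}$. The flow line of $x_0$ converges, so it is bounded. Before time $\nu$, both it and the iterates therefore lie in a fixed ball, on which $\nabla L$ is Lipschitz and $\sigma$ is bounded. For $n\le\nu$ we get
\[
|e_n|\le C\eta\sum_{k<n}|e_k|+C\eta^2k_\eta+R,\qquad R=\max_{m\le\nu}\Big|\eta\sum_{k<m}\sqrt\Xi\,\sigma_{\xi_k}(x_\eta(k))\Big| .
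\]
Doob's inequality gives $\EE R^2\le C\eta^2k_\eta$. By Gronwall's inequality,
\[
\EE\max_{n\le\nu}|e_n|\le Ce^{C\eta k_\eta}(\eta^2k_\eta)^{1/2}\to0 .
\]
In particular, $\nu=k_\eta$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
Let $V_k=|g_k|^2$. The function $|\nabla L|^2$ is $\cC^2$, so on $\{k<\tau\}$,
\[
V_{k+1}-V_k=-2\eta\,g_k^\top\nabla^2L(z_k)(g_k+\zeta_k)+O(\eta^2).
\]
In particular $(V_{k+1}-V_k)^2\le C\eta^2V_k+C\eta^4$. With Lemma~\ref{lem:tube} we obtain
\begin{align*}
\EE_kV_{k+1}-V_k&\le-2\lambda\eta V_k+C\eta^2,\\
\EE_kV_{k+1}^2-V_k^2&\le-4\lambda\eta V_k^2+C\eta^2V_k+C\eta^4\le C'\eta^3,
\end{align*}
where the last step maximizes over $V_k$. Summing the first line over $k<\tau$ gives $2\lambda\,\EE[\eta\sum_{k<\tau}V_k]\le r^2+C\eta^2N\le C$.

By the second line, $V_{k\wedge\tau}^2+C'\eta^3(N-k)$ is a nonnegative supermartingale for $k\le N$. So for every $\delta>0$,
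\[
\PP\Big[\max_{k\le\tau}V_k^2\ge\delta\Big]\le\frac{\EE V_0^2+C'\eta^3N}{\delta}.
\]
The right side tends to zero, because $V_0\le r^2$ and $V_0=\oP$ by Lemma~\ref{lem:burn}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
By Lemma~\ref{lem:confine} and compactness, $\max_{k\le\tau}\mathrm{dist}(z_k,K\cap\Gamma)=\oP$. (For $k=\tau$, use that the last step is $O(\eta)$.) Hence every continuous function $f$ on $\RR^D$ satisfies
\begin{align}\label{eq:near}
\max_{k\le\tau}|f(z_k)|\le\max_{K\cap\Gamma}|f|+\oP .
\end{align}
Fix $\epsilon>0$ and take $\Psi$ from Lemma~\ref{lem:psi}. Let $A_k=(g_k+\zeta_k)(g_k+\zeta_k)^\top$, so that $\EE_kA_k=\Sigma(z_k)+g_kg_k^\top$. For $k<\tau$, Taylor's formula gives, with all coefficients evaluated at $z_k$,
\begin{align*}
\Psi(z_{k+1})-\Psi(z_k)+\eta P\zeta_k-\eta^2b
={}&\underbrace{-\eta\,\partial\Psi\,g_k}_{\text{(I)}}
+\underbrace{\eta^2\big(\tfrac12\partial^2\Psi[\Sigma+g_kg_k^\top]-b\big)}_{\text{(II)}}\\
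&+\underbrace{\eta(P-\partial\Psi)\zeta_k+\tfrac{\eta^2}2\partial^2\Psi[A_k-\EE_kA_k]}_{\text{(III)}}+\,o(\eta^2).
\end{align*}
The remainder is uniform, since $\partial^2\Psi$ is uniformly continuous, so its sum is $o(1)$. We bound the other sums over $k<n$, uniformly in $n\le\tau$.
\begin{itemize}
\item[(I)] By Lemma~\ref{lem:confine}, with probability tending to one Lemma~\ref{lem:psi}(b) applies at every $z_k$ with $k<\tau$. The sum then has norm at most $\epsilon\,\eta\sum_{k<\tau}|g_k|^2$.
\item[(II)] By Lemma~\ref{lem:psi}(a) and \eqref{eq:near}, the sum has norm at most $\epsilon T+\oP$.
\item[(III)] These are martingale differences. By Doob's inequality, the largest partial sum has second moment at most $C\,\EE\max_{k<\tau}|(P-\partial\Psi)(z_k)|^2+C_\epsilon\eta^2$. This tends to zero by Lemma~\ref{lem:psi}(a), \eqref{eq:near} and bounded convergence.
\end{itemize}
Also $\max_{n\le\tau}|\Psi(z_n)-z_n|=\oP$ by \eqref{eq:near}, and $z_0=y_0+\oP$. So the maximum in the lemma, which does not depend on $\epsilon$, is at most
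\[
\epsilon\Big(T+\eta\sum_{k<\tau}|g_k|^2\Big)+\oP .
\]
By Lemma~\ref{lem:confine} and Markov's inequality, the probability that it exceeds $\delta>0$ has upper limit at most $C\epsilon/\delta$ as $\eta\to0$. Now let $\epsilon\to0$.
\end{proof}

\subsection{Passing to the Limit}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $\tau_\eta=\eta^2\tau$, and let $S_\eta$ be the piecewise linear path with $S_\eta(n\eta^2)=S_n$. The martingale $S_n$ has increments $O(\eta)$. Burkholder's inequality gives $\EE|S_\eta(t)-S_\eta(s)|^4\le C|t-s|^2$, so $S_\eta$ is tight. By Lemma~\ref{lem:euler} and the continuity of $b$, uniformly on $[0,T]$,
\[
X_\eta(t)=y_0+S_\eta(t)+\int_0^{t\wedge\tau_\eta}b(X_\eta(s))\,\diff s+\oP .
\]
The integral is uniformly Lipschitz in $t$, and $\tau_\eta$ is bounded. So along a subsequence $(X_\eta,S_\eta,\tau_\eta)$ converges in distribution to some $(X,S,\tau_*)$, and
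\begin{align}\label{eq:X}
X(t)=y_0+S(t)+\int_0^{t\wedge\tau_*}b(X(s))\,\diff s .
\end{align}
By \eqref{eq:near} with $f=\mathrm{dist}(\cdot,K\cap\Gamma)$, the path $X$ lies in $K\cap\Gamma$.

The processes $S_n$ and $S_nS_n^\top-\eta^2\sum_{k<n\wedge\tau}(P\Sigma P^\top)(z_k)$ are martingales, bounded in $L^2$ uniformly in $\eta$. By uniform integrability the martingale property passes to the limit. Thus $S$ is a continuous martingale with quadratic covariation $\int_0^{t\wedge\tau_*}\Sigma_\parallel(X(s))\,\diff s$, in the filtration generated by $(X(t),S(t),t\wedge\tau_*)$.

For each $\eta$, either $\tau_\eta\ge T$ or $X_\eta(\tau_\eta)\notin\inte K_r$. This is a closed condition on the pair $(X_\eta,\tau_\eta)$, so it holds almost surely for $(X,\tau_*)$. Since $r>0$,
\begin{align}\label{eq:interior}
\Gamma\cap\inte K_r=\Gamma\cap\inte K ,
\end{align}
and therefore $\theta_K(X)\le\tau_*$. Stop \eqref{eq:X} at $\theta_K(X)$ and apply martingale representation to $S$. This shows that $X$ solves \eqref{eq:sde} up to $\theta_K(X)$.
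\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G\subset\cC([0,T],\RR^D)$ be open. For a set $B$, let $G_B$ be the set of paths in $G$ that stay in $\inte B$ throughout $[0,T]$. This set is also open. If $X_\eta\in G_{K_r}$, then no stopping occurred before time $T$, so $Z_\eta=X_\eta\in G$.

Choose a sequence $\eta\to0$ that attains $\liminf\PP[Z_\eta\in G]$, and then a subsequence as in Lemma~\ref{lem:limit}. The portmanteau theorem, \eqref{eq:interior} and uniqueness give, in this order,
\[
\liminf_{\eta\to0}\PP[Z_\eta\in G]\ \ge\ \PP[X\in G_{K_r}]\ =\ \PP[X\in G_K]\ =\ \PP[Y\in G_K].
\]
The left side does not depend on $K$, because the restart of $z_0$ has vanishing probability. Let $K$ run through an increasing sequence of compact sets whose interiors cover $U$. As $Y([0,T])$ is a compact subset of $U$, the right side tends to $\PP[Y\in G]$. By the portmanteau theorem, $Z_\eta$ converges in distribution to $Y$.

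It remains to undo the reset of the clock. Let $t'=\eta^2\max(\lfloor t/\eta^2\rfloor-k_\eta,0)$. By Lemma~\ref{lem:burn} and $\eta k_\eta\to\infty$, we have $Y_\eta(t)=Z_\eta(t')+\oP$ uniformly on $[0,T]$. Also $0\le t-t'\le\eta^2(k_\eta+1)\to0$. Since $Z_\eta$ converges in distribution in $\cC([0,T],\RR^D)$, it follows that $\sup_{t\le T}|Y_\eta(t)-Z_\eta(t)|=\oP$. This proves the convergence of paths. The first claim follows because $x_\eta(\lfloor T/\eta^2\rfloor)-Y_\eta(T)\to0$.
\end{proof}

\section{Proof of results in Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Verification of Example~\ref{ex:unique}]
Away from the origin $L$ is smooth. Near the origin, the derivatives of $L-\frac12q^2$ of order $j\le3$ are $O(|x|^{7/2-j})$, so $L$ is $\cC^3$. On $\Gamma$ we have $L=0$ and $H=\mathrm{diag}(0,\kappa(p))$, where $\kappa(p)=\exp(-|p|^{3/2})$. Moreover,
\[
\nabla L=e^{-|x|^{3/2}}\Big(-\tfrac34pq^2|x|^{-1/2},\ q\big(1-\tfrac34q^2|x|^{-1/2}\big)\Big).
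\]
Along the flow in $\{0<|q|<1\}$, $|q|$ decreases and $|\diff p/\diff q|\le3|p|^{1/2}$. So $p$ stays bounded, $q\to0$, and $p$ converges. Both assumptions therefore hold with $U=\{|q|<1\}$.

Since $\Sigma=\Sigma_\perp=\mathrm{diag}(0,1)$, equation \eqref{eq:sde} reads $\dot p=-\kappa'/(4\kappa)=\frac38\,\mathrm{sign}(p)|p|^{1/2}$. Both $p=0$ and $p=(3t/16)^2$ solve it.
\end{proof}

\begin{proof}[Verification of Example~\ref{ex:phi}]
As $q\downarrow0$, the derivatives of $L-\frac12q^2$ of order $j\le3$ are $O(q^{3-j}w(q))$, uniformly in $p$. So $L$ is $\cC^3$, with $H=\mathrm{diag}(0,1)$, $Q=0$ and $b=0$ on $\Gamma$. Also $\nabla L=(0,q)+O(q^2)$, so both assumptions hold on a thin strip.

Near the positive $q$-axis, $L=\frac12q^2+p^3w(q)$. At a point $(0,q)$ with $q>0$ small, this gives
\[
\phi_t=(0,qe^{-t}),\qquad\partial_p\phi_t=(1,0),\qquad\partial_p^2\phi_t=\Big(-6\int_0^tw(qe^{-s})\,\diff s,\ 0\Big).
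\]
Suppose the first coordinate $f$ of $\Phi$ were $\cC^2$ near the origin. Differentiating $f=f\circ\phi_t$ twice in $p$ yields
\[
\partial_p^2f(0,q)=\partial_p^2f(0,qe^{-t})-6\,\partial_pf(0,qe^{-t})\int_0^t\frac{\diff s}{s+\ln(1/q)} .
\]
As $t\to\infty$, the first term on the right stays bounded, and $\partial_pf(0,qe^{-t})\to1$ because $f(p,0)=p$. The integral diverges, which is a contradiction.
\end{proof}

\end{document}
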